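# The Optimal Power of a Two-Sample Test for Normal Means When the Ordering of the Components Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much power a high-dimensional test for equal means must lose when dependence decays along some ordering of the components, but that ordering is not known. The two populations are normal with a common covariance matrix, and the correlation matrix has eigenvalues bounded away from zero and infinity. Power is averaged over the direction of a local mean difference, and $(\log p)/N\to\gamma<\infty$, where $N$ is the residual degrees of freedom. For all but countably many $\gamma$ we find the exact limiting minimax power over rescalings, relabellings, and perturbations of the correlation matrix of squared Frobenius norm $o(p)$. One test attains this power for every such covariance structure. It holds its level in finite samples, but requires a combinatorial search. For a stationary sequence the answer is all or nothing. If $\gamma$ is below the Kolmogorov–Szegő prediction information, the test matches Hotelling's test with known covariance. If $\gamma$ is above it, a sum of squared standardized differences, which ignores every correlation, is minimax.

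**Keywords:** broken sample; Hotelling's test; large $p$; minimax power; principal partition

## 1 Introduction

A test comparing two high-dimensional mean vectors must decide what to do about correlation. If the covariance matrix were known, one would whiten the mean difference, as Hotelling's statistic does. When the dimension far exceeds the sample size, most tests instead add up componentwise statistics and use the correlations only to set a critical value. Gregory et al. (2015) built their generalized component test (GCT) on the premise that the components have an ordering along which dependence decays, and they pointed to this ordering as a source of power. We ask what the ordering is worth. If it exists but is not given, how much of Hotelling's power can any test recover?

Let $X_1,\dots,X_n\sim N_p(\mu_1,\Sigma)$ and $Y_1,\dots,Y_m\sim N_p(\mu_2,\Sigma)$ be independent, and put $N=n+m-2$. We test $H_0:\mu_1=\mu_2$.

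The tests of Bai & Saranadasa (1996), Srivastava & Du (2008) and Chen & Qin (2010), like the GCT, do not whiten. Cai et al. (2014) and Chen et al. (2019) use an estimated precision matrix to detect sparse differences, in regimes where $\log p=o(N)$. Li et al. (2017) approximate Hotelling's statistic using the neighbors of each component. Feng et al. (2017) group correlated components and add the groupwise Hotelling statistics, and the first step of our test is related to theirs. Wagaman & Levina (2009) estimate an ordering before banding a covariance matrix. To our knowledge, the best attainable power has not been found when $\log p$ is proportional to $N$. In that regime spurious sample correlations are of the same order as real ones (Cai & Jiang (2012)).

We find this power, in a local minimax sense and averaged over directions, for well-conditioned correlation matrices that admit an ordering. Stationarity is not required. The optimal test splits the components into small cells, sorts the cells into kinds by their internal correlations, and learns one quadratic form for each kind. In general this form is not the inverse of the cell's covariance matrix.

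Our splitting criterion is that of principal partitions (Narayanan (1991)) and info-clustering (Chan et al. (2016)). Related information thresholds govern the recovery of hidden matchings and cycles (Dai et al. (2019), Bagaria et al. (2020), Wang & Hu (2026)). However, failure to recover or estimate the correlations does not by itself limit power. A test may pool many faint clues, and our alternatives lie at bounded Kullback–Leibler distance from the null. The bound on power therefore needs a total variation estimate. We prove one for a version of the "broken sample" of DeGroot & Goel (1980) and Bai & Hsing (2005).

Section 2 defines the test and Section 3 establishes its optimality. Section 4 evaluates the optimal power for piecewise stationary sequences, and Section 5 concludes. The proofs are in the Appendix.

## 2 Test Statistic

Write $\|\cdot\|$ for the Frobenius norm and $R[B]$ for the principal submatrix of $R$ on $B\subset\{1,\dots,p\}$. If $P$ is a partition of $\{1,\dots,p\}$ into $|P|$ *cells*, then $R_P$ is $R$ with all entries between different cells set to zero. For a correlation matrix $R$ define

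$$C(B)=-\tfrac12\log\det R[B],\qquad C(P)=\sum_{B\in P}C(B),\qquad \Psi_t(P)=C(P)-t(p-|P|).\tag{1}$$

Thus $\Psi_t$ rewards the dependence kept inside cells and charges $t$ for each merger.

Let $Z=\{nm/(n+m)\}^{1/2}(\bar X-\bar Y)$, so that $Z\sim N(\theta,\Sigma)$ with $\theta=\{nm/(n+m)\}^{1/2}(\mu_1-\mu_2)$. Orthonormal within-sample contrasts give $N$ independent $N(0,\Sigma)$ vectors $W_i$, independent of $Z$. For $N\ge5$, divide them into three batches of sizes $N_1=N-2r$, $r$ and $r$, where $r=\lfloor N^{1/2}\rfloor$. Put

$$k=\max(2,\lfloor\log\log N\rfloor),\qquad \hat t=(\log p)/N_1+1/k.$$

*Cells.* From $N_1^{-1}\sum W_iW_i'$ over the first batch, compute the diagonal matrix $\hat D$ of standard deviations and the correlation matrix $\hat R$. Define $\hat C$ and $\hat\Psi$ by using $\hat R$ in (1). Let $\hat P$ maximize $\hat\Psi_{\hat t}$ among partitions whose cells satisfy $|B|\le k$ and $\hat C(B)\le k^2$.

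*Weights.* List each cell in increasing order. Two cells are of the same *kind* if their matrices $\hat R[B]$ agree after the entries are rounded to multiples of $1/k$. For $w\in\mathbb R^p$ put $y=\hat D^{-1}w$. For each kind, sum $y_By_B'$ over its cells, and stack the upper triangles of these sums in a vector $U(w)$. Let $\bar U$ and $\hat V$ be the sample mean and covariance of $U(W_i)$ over the second batch. With $\hat V^+$ the Moore–Penrose inverse, the statistic is

$$G(w)=\bar U'\hat V^{+}U(w).\tag{2}$$

*Calibration.* The *grouped test* rejects $H_0$ when

$$1+\#\{i\text{ in the third batch}:G(W_i)\ge G(Z)\}\le\alpha(r+1).\tag{3}$$

The weighting in (2) is that of the generalized method of moments (Hansen (1982)), and (3) is a Monte Carlo rank test (Dwass (1957)). The test is unaffected by shifting or positively rescaling any component in both samples.

## 3 Main Results

Throughout, $\alpha\in(0,1)$ and $h>0$ are fixed, $p,N\to\infty$, and $(\log p)/N\to\gamma\in[0,\infty)$. We consider sequences $R=R_p$ of correlation matrices satisfying the following conditions.

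**(C.1)** The eigenvalues of $R$ lie in $[1/M,M]$ for some constant $M$.

**(C.2)** For some permutations $\pi=\pi_p$,
$$\lim_{b\to\infty}\limsup_{p\to\infty}\;p^{-1}\sum_{|\pi(i)-\pi(j)|>b}R_{ij}^2=0.$$

Let $\mathcal N(R)$ consist of all sequences of covariance matrices whose correlation matrices satisfy (C.1), with any constant, and lie within Frobenius distance $o(p^{1/2})$ of some relabelling of $R$.

The *average power* of a test is its rejection probability when $n\mu_1+m\mu_2=0$ and

$$\theta\sim N(0,\tau\Sigma),\qquad \tau=h(2/p)^{1/2}.$$

Then $\Sigma^{-1/2}\theta$ has a uniform direction, $\theta'\Sigma^{-1}\theta=h(2p)^{1/2}\{1+o_p(1)\}$, and marginally $Z\sim N\{0,(1+\tau)\Sigma\}$. Put

$$\beta(e)=\Phi\{\Phi^{-1}(\alpha)+he^{1/2}\}.$$

When $\Sigma$ is known, the most powerful test rejects for large $Z'\Sigma^{-1}Z$. Its average power tends to $\beta(1)$, which we call the oracle power.

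A *grouping* $\mathcal G$ consists of a partition $P$, an order within each cell, and a classification of the cells into kinds, where cells of one kind have equal size. Let $\mathcal A(\mathcal G)$ be the space of symmetric matrices $A=A_P$ that have the same submatrix on all cells of a kind. The orthogonal projection $\mathcal E$ onto this space averages the submatrices within each kind. The *efficiency* of $\mathcal G$ is

$$e(R,\mathcal G)=\max_{0\ne A\in\mathcal A(\mathcal G)}\frac{\{\operatorname{tr}(AR)\}^2}{p\operatorname{tr}(ARAR)}.$$

Call a sequence of groupings *$t$-admissible* if

$$\|R_P-\mathcal ER\|^2=o(p)\qquad\text{and}\qquad\max_{P'\text{ coarser than }P}\Psi_t(P')\le\Psi_t(P)+o(p).\tag{4}$$

The first requirement says that cells of one kind look alike. The second says that merging cells gains, up to $o(p)$, at most $t$ units of information per merger. The one-cell grouping is always admissible. Define

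$$e(t)=\inf\Big\{\liminf_{p\to\infty}e(R_p,\mathcal G_p):(\mathcal G_p)\text{ is $t$-admissible}\Big\}.\tag{5}$$

This function depends only on $R$ and is nonincreasing in $t$.

**Theorem 1** *The grouped test has level at most $\alpha$ for every positive definite $\Sigma$, every $p$ and every $N\ge5$. If $R$ satisfies (C.1) and (C.2), then along every sequence in $\mathcal N(R)$ its average power has lower limit at least $\beta\{e(\gamma)\}$. Moreover $e(t)\ge1-4M^8t$, so the test attains the oracle power whenever $\log p=o(N)$.*

**Theorem 2** *Let $R$ satisfy (C.1) and (C.2), and let $\gamma>0$. Consider any tests, possibly depending on $R$, whose null rejection probability has upper limit at most $\alpha$ along every sequence in $\mathcal N(R)$. Then*

$$\inf_{\mathcal N(R)}\ \liminf_{p\to\infty}\ (\text{average power})\le\beta\{e(\gamma-)\}.$$

**Remark 1** A monotone function has at most countably many jumps. For every other $\gamma$, the local minimax power is exactly $\beta\{e(\gamma)\}$. The grouped test attains it without knowledge of $R$, $M$ or the ordering.

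### 3.1 Technical Details

There are about $p^{s-1}$ ways to join a given cell to $s-1$ unrelated cells. Chance alone therefore produces apparent information of about $(s-1)(\log p)/N$, which explains the price $\hat t$ per merger. The test finds a $\gamma$-admissible grouping and attains its efficiency.

Conversely, every $t$-admissible grouping with $t<\gamma$ limits the power of all tests. After a negligible change in $R$, we reveal the data in each cell and its kind, but not which cells are neighbors. The score of the alternative splits into a quadratic form from $\mathcal A(\mathcal G)$ and a remainder. Lemma 5 shows that the remainder is invisible in total variation.

### 3.2 Power When the Ordering Is Known

Let $Q_l$ be the partition into consecutive runs of $l$ components in the ordering $\pi$. Every row of $R$ has squared length at most $M$, so (C.2) gives

$$\lim_{l\to\infty}\limsup_{p\to\infty}p^{-1}\|R-R_{Q_l}\|^2=0,\qquad \|R-R_{Q_k}\|^2=o(p).\tag{6}$$

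If $\pi$ is known, replace (2) by $w'Aw$, where $A$ inverts the first-batch covariance matrix on each cell of $Q_k$. Take $\Sigma=R$ by invariance. Inverse Wishart moments give $E\|A-R_{Q_k}^{-1}\|^2=O(pk/N)$, so $\|A-R^{-1}\|=o_p(p^{1/2})$. Lemma 1 then gives the oracle power for every $\gamma$. Hence $\beta(1)-\beta\{e(\gamma)\}$ is the power that the ordering is worth, whenever $e$ is continuous at $\gamma$.

## 4 Piecewise Stationary Example

Suppose that the components form a fixed number of independent stationary segments, with lengths $p_a$ such that $p_a/p\to w_a>0$. Let segment $a$ have autocorrelations $(2\pi)^{-1}\int_{-\pi}^{\pi}e^{ij\omega}f_a(\omega)\,d\omega$, where $1/M\le f_a\le M$. Then (C.1) and (C.2) hold. Put

$$\mathcal I_a=-\frac1{4\pi}\int_{-\pi}^{\pi}\log f_a,\qquad \kappa_a=\frac1{2\pi}\int_{-\pi}^{\pi}f_a^2.$$

By the Kolmogorov–Szegő formula (Brockwell & Davis (1991), Section 5.8), $\exp(-2\mathcal I_a)$ is the error variance in predicting one standardized component from the infinite past.

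**Theorem 3** *Let $t>0$ differ from every $\mathcal I_a$. Put $v=\sum_{\mathcal I_a<t}w_a$ and $\bar\kappa=v^{-1}\sum_{\mathcal I_a<t}w_a\kappa_a$, with $\bar\kappa=1$ if $v=0$. Then*

$$e(t)=1-v+v/\bar\kappa.$$

For a single stationary segment, the local minimax power is therefore

$$\beta(1)\quad\text{if }\gamma<\mathcal I,\qquad\qquad\beta(1/\kappa)\quad\text{if }\gamma>\mathcal I.$$

By Lemma 1, the diagonal statistic $\|\hat D^{-1}Z\|^2$, calibrated by (3), attains $\beta(1/\kappa)$. The shift $h\kappa^{-1/2}$ is also what the power approximation of Gregory et al. (2015, Section 3.2) assigns to the GCT. Below the threshold the ordering adds no limiting power. Above it, a test without the ordering needs a squared signal $\kappa^{1/2}$ times as large.

For a sense of scale, their copy number data have $p=8895$ and $N=228$. At that ratio, the threshold corresponds to a past that explains about 7.7% of the variance of the next component.

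The threshold is not determined by the largest correlation. For $q$ a power of two, there are signs $\epsilon_j$ with $|\sum_{j=1}^q\epsilon_je^{ij\omega}|\le(2q)^{1/2}$ (Rudin (1959)). Take $f=1+(8q)^{-1/2}\sum_j\epsilon_j\cos j\omega$. Then $|f-1|\le1/2$ and $\kappa=17/16$, so $\mathcal I\ge1/144$. The oracle power is attained for every $\gamma<1/144$, although no correlation exceeds $(32q)^{-1/2}$.

It is also not optimal simply to whiten the segments with $\mathcal I_a>\gamma$ and add the squared standardized differences from the others. That rule has efficiency $(1-v+v\bar\kappa)^{-1}$, which is strictly smaller than $e(\gamma)$ when $0<v<1$ and $\bar\kappa>1$. Table 1 gives an example.

**Table 1.** Limiting efficiencies for two AR(1) segments of equal length, with coefficients 0.6 and 0.9.

| Range of $\gamma$ | Diagonal | Partial whitening | Optimal |
|---|---|---|---|
| $\gamma<0.223$ | 0.172 | 1 | 1 |
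| $0.223<\gamma<0.830$ | 0.172 | 0.640 | 0.735 |
| $\gamma>0.830$ | 0.172 | 0.172 | 0.172 |

## 5 Conclusions

Under (C.1) and (C.2), an unknown ordering costs no limiting average power until the dimension is exponential in the sample size. From then on the cost is given by (5). For stationary sequences, full whitening is attainable below one explicit threshold, and ignoring all correlations is minimax above it.

The results assume normality, equal covariance matrices and a bounded spectrum, which excludes long memory. They concern average power and leave the jump points of $e$ open. Theorem 2 uses small perturbations of $R$, and we have not proved it for the relabellings of $R$ alone. Finally, the grouped test is an asymptotic benchmark. We make no claim about its speed or its power in small samples.

## Appendix: Proofs of main results

For $p\times p$ symmetric matrices $X,Y$ with eigenvalues in $[1/M,M]$,

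$$|\log\det X-\log\det Y|\le Mp^{1/2}\|X-Y\|,\qquad\|X^{s}-Y^{s}\|\le M^2\|X-Y\|\quad(s=-1,\tfrac12).\tag{A.1}$$

The maps $X\mapsto X_P$ and $X\mapsto\mathcal EX$ preserve these eigenvalue bounds and contract the Frobenius and operator norms. If $P'$ is coarser than $P$, then

$$(4M^2)^{-1}\|R_{P'}-R_P\|^2\le C(P')-C(P)\le(M^2/4)\|R_{P'}-R_P\|^2.\tag{A.2}$$

This is Taylor's formula for $-\frac12\log\det$ at $R_P$, where the linear term vanishes.

For disjoint sets put $J(B_1,\dots,B_s)=C(\bigcup B_i)-\sum C(B_i)$. This is the Kullback–Leibler divergence of the joint normal law from the product of its $s$ marginals. It cannot increase when the sets shrink, and it is unchanged by invertible transformations within the sets.

**Proof 1 (Proof of Theorem 1)** Under $H_0$, and given the first two batches, $Z$ and the third batch are exchangeable. This gives the level.

By (A.1) and Lemma 2, the function $e(t)$ is the same for all members of $\mathcal N(R)$, and they all satisfy (C.2). By scale invariance we may therefore take $\Sigma=R$.

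Let $\hat{\mathcal G}$ be the grouping of Section 2. By Lemma 3 there are $\epsilon_p\to0$ and events of probability tending to one on which $\hat{\mathcal G}$ satisfies (4), with $t=\gamma$ and errors at most $\epsilon_pp$. For each $p$, choose the least efficient grouping with this property. The resulting sequence is $\gamma$-admissible, so $e(R,\hat{\mathcal G})\ge e(\gamma)-o_p(1)$.

Put $\tilde R=\hat D^{-1}R\hat D^{-1}$. Since $\log p=O(N)$, chi-squared tail bounds confine all diagonal entries of $\hat D$ to a fixed compact subset of $(0,\infty)$, with probability tending to one. Also $E\|\hat D^2-I\|^2=2p/N_1$. Hence $\|\tilde R-R\|=o_p(p^{1/2})$, and Lemma 2 gives
$$\tilde e\equiv e(\tilde R,\hat{\mathcal G})\ge e(\gamma)-o_p(1).$$

Condition on the first batch, and let $m_U$ and $V$ be the mean and covariance of $U(W_i)$. Linear functions $c'U(w)$ correspond one-to-one to forms $y'Ay$ with $A\in\mathcal A(\hat{\mathcal G})$, and

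$$c'm_U=\operatorname{tr}(A\tilde R),\qquad c'Vc=2\operatorname{tr}(A\tilde RA\tilde R).$$

Thus $m_U'V^{-1}m_U=p\tilde e/2$. The vector $c=V^{-1}m_U$ corresponds to $A^*/2$, where $A^*$ is the matrix of Lemma 2 for $\tilde R$.

The dimension $d$ of $U$ is $\exp\{O(k^3)\}=N^{o(1)}$. A standardized normal quadratic form has fourth moment at most 15, so

$$E\|V^{-1/2}\hat VV^{-1/2}-I\|^2=O(d^2/r),\qquad E\|V^{-1/2}(\bar U-m_U)\|^2=d/r.$$

Both tend to zero. Hence $G(w)=y'\hat Ay$ with $\|2\hat A-A^*\|=o_p(p^{1/2})$. Since $\|A^*\|_{\rm op}=o_p(p^{1/2})$, Lemma 1 applies with $\xi=\tilde e^{1/2}+o_p(1)$. This proves the power bound.

Finally, take a $t$-admissible sequence and let $P'$ in (4) have one cell. By (A.2), $\|R-\mathcal ER\|^2\le4M^2tp+o(p)$. The choice $A=(\mathcal ER)^{-1}$ gives $\|I-R^{1/2}AR^{1/2}\|\le M^3\|R-\mathcal ER\|$. By (A.3) below, $e(t)\ge1-4M^8t$. ∎

**Lemma 1** *Let $A$ be a symmetric matrix determined by the first two batches, and suppose $\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\rm op}/\|\Sigma^{1/2}A\Sigma^{1/2}\|\to0$ in probability. Put $\xi=\operatorname{tr}(A\Sigma)/\{p\operatorname{tr}(A\Sigma A\Sigma)\}^{1/2}$. Rule (3), applied to $w'Aw$, has average power $E\,\Phi\{\Phi^{-1}(\alpha)+h\xi\}+o(1)$.*

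**Proof 2 (Proof of Lemma 1)** Condition on $A$ and standardize $w'Aw$ by its null mean and variance. By Lyapunov's theorem, its null distribution function converges uniformly to $\Phi$, in probability. So does its empirical distribution function over the third batch, because $r\to\infty$. Under the alternative, the standardized value at $Z$ is $(1+\tau)\zeta+h\xi$, where $\zeta$ has the null law. The result follows. ∎

**Lemma 2** *Let $R$ be any symmetric matrix with eigenvalues in $[1/M,M]$, and let $\mathcal G$ be any grouping. Then $e(R,\mathcal G)\ge M^{-2}$ and*

$$p\{1-e(R,\mathcal G)\}=\min_{A\in\mathcal A(\mathcal G)}\|I-R^{1/2}AR^{1/2}\|^2.\tag{A.3}$$

*The minimizer $A^*$ satisfies $\mathcal E(RA^*R)=\mathcal ER$ and $\operatorname{tr}(A^*R)=\operatorname{tr}(A^*RA^*R)=p\,e(R,\mathcal G)$. For each $\delta>0$, it is within $\delta p^{1/2}$ of a member of $\mathcal A(\mathcal G)$ whose operator norm is bounded in terms of $\delta$ and $M$ alone. Consequently $\|A^*\|_{\rm op}=o(p^{1/2})$, and $e(R,\mathcal G)$ is uniformly continuous in $R$ for the norm $p^{-1/2}\|\cdot\|$, uniformly in $p$ and $\mathcal G$.*

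**Proof 3 (Proof of Lemma 2)** The lower bound comes from $A=I$. Minimizing over scalar multiples of $A$ gives (A.3), and the identities are the normal equations.

The operator $\mathcal KA=\mathcal E(RAR)$ is self-adjoint on $\mathcal A(\mathcal G)$, with spectrum in $[M^{-2},M^2]$. Therefore

$$A^*=M^{-2}\sum_{j\ge0}(\mathrm{Id}-M^{-2}\mathcal K)^j\,\mathcal ER.$$

Term $j$ has Frobenius norm at most $(1-M^{-4})^jp^{1/2}$ and operator norm at most $2^j$. Truncating the series gives the approximation. For $A$ of bounded operator norm, $\|I-R^{1/2}AR^{1/2}\|$ is Lipschitz in $R$ by (A.1). Together with the approximation, this gives the continuity. ∎

**Lemma 3** *Under (C.1) and (C.2), $\hat{\mathcal G}$ satisfies (4) with $t=\gamma$ and errors $o_p(p)$.*

**Proof 4 (Proof of Lemma 3)** Join $i$ and $j$ when $|R_{ij}|>\eta\equiv(8Mk^3)^{-1}$. This graph has degree at most $M/\eta^2$. Hence the number of sets of size at most $k$ with $s$ connected components is at most $p^s\exp\{O(k^3)\}=p^sN^{o(1)}$.

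Let $B$ be such a set, with components $B_1,\dots,B_s$ and $s\ge2$. Let $\hat J$ be the sample version of $J(B_1,\dots,B_s)$.

Suppose first that the $s$ groups of variables are independent. Then $\exp(-2\hat J)$ is Wilks' criterion for independence. It is distributed as a product of at most $k^2$ independent $\mathrm{Beta}\{(N_1-i)/2,1/2\}$ variables, with $1\le i<k$ (Anderson (2003), Section 9.3, after splitting each beta factor). The moment of order $-(N_1-k)/2$ of each factor is

$$\frac{\mathrm B\{(k-i)/2,1/2\}}{\mathrm B\{(N_1-i)/2,1/2\}}\le(\pi N_1/2)^{1/2}\le N.$$

Thus $\Pr(\hat J\ge x)\le N^{k^2}e^{-(N_1-k)x}$.

In general, let $R_0=\bigoplus_iR[B_i]$ and $\zeta=Mk\eta=1/(8k^2)$. Then $(1-\zeta)R_0\preceq R[B]\preceq(1+\zeta)R_0$. The $N(0,R[B])$ density is therefore at most $\{(1+\zeta)/(1-\zeta)\}^{k/2}\le e^{1/(2k)}$ times the $N\{0,(1+\zeta)R_0\}$ density. For large $N$ it follows that

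$$\Pr\{\hat J\ge\hat t(s-1)\}\le e^{N_1/(2k)}N^{k^2}e^{-(N_1-k)\hat t(s-1)}\le p^{-(s-1)}e^{-N/(3k)}.\tag{A.4}$$

Let $P^*$ maximize $\Psi_\gamma$ among partitions with cells of size at most $k$. Call a set of size at most $k$ *faulty* in either of two cases:

- it is disconnected and the event in (A.4) occurs;
- it is connected or is a cell of $P^*$, and one of its sample correlations errs by more than $N^{-1/4}$.

Each such error has probability $O(N^{-1/2})$, by Chebyshev's inequality. The expected number of faulty sets is thus at most $pN^{-1/2+o(1)}$. With probability tending to one there are at most $pN^{-1/3}$ of them, and we work on that event.

Splitting a cell of $\hat P$ preserves the constraints and cannot raise $\hat\Psi_{\hat t}$. Every disconnected cell of $\hat P$ is therefore faulty. On nonfaulty cells of $\hat P$ or $P^*$ we have $|\hat C-C|=O(k^2N^{-1/4})$. Every cell of either partition has $0\le C(B)\le(k/2)\log M$, and every cell of $\hat P$ has $0\le\hat C(B)\le k^2$.

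Split the faulty cells of $P^*$ into singletons to obtain $P^{**}$, which satisfies the constraints for large $N$. Since $\hat t\to\gamma$,

$$\Psi_\gamma(\hat P)\ge\hat\Psi_{\hat t}(\hat P)-o(p)\ge\hat\Psi_{\hat t}(P^{**})-o(p)\ge\Psi_\gamma(P^*)-o(p).$$

Intersecting any partition with $Q_k$ does not reduce its number of cells, and it changes $C$ by $o(p)$, by (6) and (A.1). So $\Psi_\gamma(P^*)\ge\max_P\Psi_\gamma(P)-o(p)$. This gives the second part of (4).

The rounded version of $\hat R_{\hat P}$ belongs to $\mathcal A(\hat{\mathcal G})$. Its squared distance from $R_{\hat P}$ is at most $pk(k^{-1}+N^{-1/4})^2+4k^2pN^{-1/3}=o(p)$. This gives the first part. ∎

**Proof 5 (Proof of Theorem 2)** Fix $0\le t<t'<\gamma$ and a $t$-admissible sequence $\mathcal G$. Put $u=\lfloor p/\log p\rfloor$.

A *regular model* is a sequence consisting of a correlation matrix $R^\circ$, a grouping $\mathcal G^\circ$, and a partition $Q$ into *blocks* that are unions of its cells, with the following properties.

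- **(R1)** $R^\circ=R^\circ_Q$ has eigenvalues in $[M^{-3},M^3]$. The block sizes and the number of kinds are bounded in $p$. Cells of one kind have the same matrix $R^\circ[B]$.
- **(R2)** Under $R^\circ$, any $s$ cells in one block have $J\le t'(s-1)$.
- **(R3)** In each kind, $2u$ cells, or all cells if there are fewer, are designated *loose*. Each loose cell is a block by itself.

Take a regular model with covariance $R^\circ$. Since $n\mu_1+m\mu_2=0$, the data are equivalent to a matrix with first row $Z$ and $N+1$ further independent $N(0,R^\circ)$ rows. The columns of one cell, tagged with its kind, form a *piece*. Let $\mathcal M$ be the unordered collection of all pieces.

Let $P_0$ be the null law and $P_1$ the averaged alternative, with expectations $E_0$ and $E_1$. We claim that, uniformly over randomized tests $\phi$ based on $\mathcal M$,

$$E_1\phi\le\Phi\{\Phi^{-1}(E_0\phi)+h\,e(R^\circ,\mathcal G^\circ)^{1/2}\}+o(1).\tag{A.5}$$

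Fix a small $\delta>0$. Apply Lemma 2 to $(R^\circ,\mathcal G^\circ)$, and let $A$ be the bounded approximation to $A^*$. Put $\Omega=(R^\circ)^{-1}$ and $\Delta_0=R^\circ-R^\circ AR^\circ$. By the normal equations, $\|\mathcal E\Delta_0\|\le M^6\delta p^{1/2}$. Let $\Delta$ be $\Delta_0-\mathcal E\Delta_0$ with its submatrices on loose cells set to zero. Then $\Delta$ satisfies the hypotheses of Lemma 5, and

$$\|\Omega-A-\Omega\Delta\Omega\|=\|\Omega(\Delta_0-\Delta)\Omega\|\le\{M^{12}\delta+o(1)\}p^{1/2}.$$

Let $P_2$ give $Z$ the law $N(0,R^\circ+\tau\Delta)$, leaving the other rows unchanged. Put
$$\psi=\exp[\tau\{Z'AZ-\operatorname{tr}(AR^\circ)\}/2].$$
Define probability laws by $dP_3\propto\psi\,dP_2$ and $dP_4\propto\psi\,dP_0$.

The precision matrices of $Z$ under $P_3$ and $P_1$ are $(R^\circ+\tau\Delta)^{-1}-\tau A$ and $\Omega/(1+\tau)$. They differ by $\tau(\Omega-A-\Omega\Delta\Omega)$ plus a term of Frobenius norm $O(\tau^2p^{1/2})$. Pinsker's inequality gives $|E_1\phi-E_3\phi|\le c_0\delta+o(1)$, where $c_0$ depends only on $M$ and $h$.

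Because $A\in\mathcal A(\mathcal G^\circ)$, the variable $\psi$ is a function of $\mathcal M$. Its second moments under $P_0$ and $P_2$ are bounded, since $\tau^2p=O(1)$, and $E_0\psi\ge1$. Lemma 5 and the Cauchy–Schwarz inequality now give

$$E_3\phi=\frac{E_2\phi\psi}{E_2\psi}=\frac{E_0\phi\psi}{E_0\psi}+o(1)=E_4\phi+o(1).$$

The most powerful test of $P_0$ against $P_4$ rejects for large $Z'AZ$. Under $P_4$, the covariance of $Z$ is $R^\circ+\tau R^\circ AR^\circ+O(\tau^2)$ in operator norm. So $Z'AZ$ is asymptotically normal under both laws, with variance ratio tending to one and standardized shift

$$h\{\operatorname{tr}(AR^\circ AR^\circ)/p\}^{1/2}+o(1)\le h\,e(R^\circ,\mathcal G^\circ)^{1/2}+hM^3\delta+o(1).$$

Letting $\delta\to0$ proves (A.5).

Now apply Lemma 4, letting $\epsilon$ tend to zero with $p$ slowly enough that (A.5) still holds. Every sequence of relabellings of the resulting $R^\circ$ belongs to $\mathcal N(R)$. By Lemma 2,

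$$e(R^\circ,\mathcal G^\circ)\le e(R^\circ,\mathcal G)=e(R,\mathcal G)+o(1).$$

Data with uniformly relabelled components can be generated from $\mathcal M$, by placing the pieces side by side and shuffling the columns. Hence (A.5) applies to the given tests averaged over relabellings. Their averaged size is at most $\alpha+o(1)$. For each $p$, some relabelling therefore has average power at most $\beta\{e(R,\mathcal G)\}+o(1)$. Take the lower limit, and then the infimum over $\mathcal G$ and $t<\gamma$. ∎

**Lemma 4** *Assume (C.1) and (C.2), let $\mathcal G$ be $t$-admissible, and let $t'>t$. For every $\epsilon>0$ there is a regular model such that $\mathcal A(\mathcal G^\circ)\subset\mathcal A(\mathcal G)$ and $\|R^\circ-R\|\le c_1\epsilon p^{1/2}$ for large $p$. The constant $c_1$ depends only on $M$, $t$ and $t'$.*

**Proof 6 (Proof of Lemma 4)** All bounds are for large $p$. Let $P$ be the partition of $\mathcal G$, and put $\bar R=\mathcal ER$.

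*Cells and kinds.* By (4) and (6), there is a fixed $l$ with $\|\bar R-\bar R_{Q_l}\|\le\epsilon p^{1/2}$. In each kind, find the cell on which cutting by $Q_l$ removes the least sum of squares from $\bar R$. Cut all cells of that kind in the same pattern. Then cut each part into the connected components of the graph $|\bar R_{ij}|>\epsilon l^{-1/2}$. Each operation removes at most $\epsilon^2p$. Call the resulting partition $P^\circ$, and let its cells inherit their orders.

For each size up to $l$, fix a finite $\epsilon$-net of the correlation matrices with eigenvalues in $[1/M,M]$. Replace each cell submatrix of $\bar R_{P^\circ}$ by its nearest net point, using a fixed rule for ties, and call the result $T$. The net points define the kinds of $\mathcal G^\circ$. Corresponding parts of cells of one old kind receive the same new kind, so $\mathcal A(\mathcal G^\circ)\subset\mathcal A(\mathcal G)$. Also

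$$\|R_P-R_{P^\circ}\|^2+\|R_{P^\circ}-T\|^2=\|R_P-T\|^2\le16\epsilon^2p.\tag{A.6}$$

*Blocks.* By connectedness, at most $l\epsilon^{-2}\|\bar R-\bar R_{Q_K}\|^2$ cells of $P^\circ$ meet more than one cell of $Q_K$. Choose a fixed $K$ so large that these cells cover at most $\epsilon^2p$ indices and $\|R-R_{Q_K}\|^2\le\epsilon^2p$. Designate loose cells as in (R3); they cover $o(p)$ indices. Form $Q$ from $Q_K$ by detaching each straddling or loose cell as a separate block. Then $\|R-R_Q\|^2\le(1+3M)\epsilon^2p$.

*Removing excess dependence.* Let $P'$ maximize $\Psi_{t'}$ among partitions coarser than $P^\circ$ and finer than $Q$. Put $x=C(P')-C(P^\circ)$ and $y=|P^\circ|-|P'|$, so that $x\ge t'y$.

The finest common coarsening of $P$ and $P'$ arises from $P$ by at most $y$ mergers, and its value of $C$ is at least $C(P')$. By (4), (A.2) and (A.6),

$$x\le ty+4M^2\epsilon^2p+o(p)\le(t/t')x+5M^2\epsilon^2p.$$

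Using (A.2) and (A.6) again, $\|R_{P'}-T\|=O(\epsilon p^{1/2})$, with a constant depending only on $M$, $t$ and $t'$.

Set $L=T^{1/2}R_{P'}^{-1/2}$ and $R^\circ=LR_QL'$. Then $R^\circ_{P'}=T$, so $R^\circ$ is a correlation matrix satisfying (R1). By (A.1), $\|L-I\|=O(\epsilon p^{1/2})$, which gives the bound on $\|R^\circ-R\|$.

For (R2), take $s$ cells in one block, lying in $s'\le s$ cells of $P'$. Those in the same cell of $P'$ are independent under $R^\circ$. The value of $J$ for the $s$ cells is therefore at most its value for the $s'$ larger cells. The latter is the same under $R^\circ$ as under $R$, since $L$ acts within cells of $P'$. It is at most $t'(s'-1)$ by the maximality of $P'$. ∎

**Lemma 5** *Consider a regular model with $t'<\gamma$. Let $\Delta=\Delta_Q$ be symmetric, have bounded operator norm, and vanish on the loose cells. Suppose that the sum of $\Delta[B]$ over the cells of each kind is $O(u)$. Let $\Lambda_x$ be the law of $\mathcal M$ when $Z\sim N(0,R^\circ+x\Delta)$ and the other rows are $N(0,R^\circ)$. Then $\|\Lambda_\tau-\Lambda_0\|_1\to0$, where $\|\cdot\|_1$ is the total variation norm.*

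**Proof 7 (Proof of Lemma 5)** Multiply signed measures on finite collections of pieces by convolution, so that a product of probability laws is the law of the union of independent collections. This product is commutative, and $\|FF'\|_1\le\|F\|_1\|F'\|_1$. A measure on tuples of pieces is identified with its image on collections.

Kinds whose cells are all loose contribute a fixed factor and may be ignored. Let $\nu_a$ be the null law of a piece of kind $a$, and put $\rho=\prod_a\nu_a^u$. Index the non-loose blocks by $b$. At parameter $x$, let $\Gamma_b$ be the law of block $b$ and $g_b$ its score in $x$. Then

$$\Lambda_x=\rho^2\prod_b\Gamma_b,\qquad \frac{d\Lambda_x}{dx}=\rho^2\sum_b(g_b\Gamma_b)\prod_{b'\ne b}\Gamma_{b'},\tag{A.7}$$

where $g_b\Gamma_b$ is the measure with density $g_b$ relative to $\Gamma_b$. It suffices to show that the derivative has norm $o(p^{1/2})$, uniformly in $0\le x\le\tau$. All bounds below are uniform in $b$ and $x$, and $\delta>0$ may decrease from line to line.

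*Step 1: a smoothing inequality.* Suppose a block has $c$ pieces, of kinds $a_1,\dots,a_c$. Let $F$ be a signed measure with square-integrable density $f$ relative to $\nu=\bigotimes_i\nu_{a_i}$. For $S\subset\{1,\dots,c\}$, let $f_S$ be its marginal density on $S$, so that $f_\emptyset$ is its total mass. Then

$$\|\rho F\|_1^2\le\sum_S(c/u)^{|S|}\|f_S\|_{L^2(\nu)}^2.\tag{A.8}$$

This remains true if one factor is removed from $\rho$.

To prove it, pool all the pieces, and average $f$ over all selections $\sigma$ of $c$ distinct pieces of the correct kinds. This symmetrization does not change the induced measure on collections. So $\|\rho F\|_1$ is at most the $L^2$ norm of the average.

For two selections $\sigma,\sigma'$, let $S$ and $S'$ be the positions that their common pieces occupy. Integrating out the other pieces bounds the cross moment by $(\|f_S\|^2+\|f_{S'}\|^2)/2$. For independent uniform selections, any given $S$ has probability at most $(c/u)^{|S|}$. This proves (A.8).

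*Step 2: truncation.* Let $\ell_S$ be the marginal density of $\Gamma_b$ on $S$, relative to $\nu$. Fix $t''\in(t',\gamma)$ and put $\lambda=e^{Nt''}$, so that $\lambda/u=O(p^{-\delta})$. Define the event

$$H_b=\{\ell_S\le\lambda^{|S|-1}\text{ for all }|S|\ge2\}.$$

The variable $\log\ell_S$ is a sum of $N+2$ independent quadratic polynomials in normal variables, with uniformly bounded exponential moments near zero. By (R2), all but the first have mean at most $t'(|S|-1)$. Chernoff's bound and $N\sim(\log p)/\gamma$ give $\Gamma_b(H_b^c)=O(p^{-\delta})$.

The score $g_b$ is centered and has bounded moments of every order. Put $\tilde g_b=\{g_b-E(g_b\mid H_b)\}1_{H_b}$. Then $\tilde g_b$ is centered and $E(g_b-\tilde g_b)^4=O(p^{-\delta})$. By independence of the blocks, replacing every $g_b$ by $\tilde g_b$ changes the derivative in (A.7) by at most
$$E\Big|\sum_b(g_b-\tilde g_b)\Big|=o(p^{1/2}).$$

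*Step 3: reduction to single pieces.* Let $D_{bi}$ be the marginal of $g_b\Gamma_b$ on piece $i$, with density $d_{bi}$ relative to $\nu_{a_i}$. It has total mass zero. Write $T_i$ and $\Delta_i$ for the submatrices of $R^\circ$ and $\Delta$ on that cell, and $z$ for the first row of the piece. Differentiating the normal density gives

$$d_{bi}=\tfrac12\{z'T_i^{-1}\Delta_iT_i^{-1}z-\operatorname{tr}(T_i^{-1}\Delta_i)\}+O(x)\quad\text{in }L^2(\nu_{a_i}).\tag{A.9}$$

Apply (A.8) to

$$F_b=\tilde g_b\Gamma_b-\sum_iD_{bi}\otimes\bigotimes_{j\ne i}\nu_{a_j}.$$

Its total mass is zero. Its marginal density on piece $i$ is $\ell_{\{i\}}E(\tilde g_b-g_b\mid\text{piece }i)$, where expectations are under $\Gamma_b$. The squared norm of this density is at most

$$\{E\ell_{\{i\}}^2\}^{1/2}\{E(\tilde g_b-g_b)^4\}^{1/2}=O(p^{-\delta}).$$

Here the first factor is bounded, because $\ell_{\{i\}}$ involves only the first row and $x\to0$.

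For $|S|\ge2$, the marginal density is $\ell_SE(\tilde g_b\mid\text{pieces in }S)-\sum_{i\in S}d_{bi}$. The conditional expectation vanishes unless $\ell_S\le\lambda^{|S|-1}$, so the squared norm is $O(\lambda^{|S|-1})$. Therefore

$$\|\rho F_b\|_1^2=O\{u^{-1}(p^{-\delta}+\lambda/u)\}=o(p^{-1}).$$

There are at most $p$ blocks. Up to $o(p^{1/2})$, the derivative thus equals

$$\sum_{b,i}(\rho D_{bi})\Big(\rho_{a_i}\prod_j\nu_{a_j}\Big)\prod_{b'\ne b}\Gamma_{b'},\tag{A.10}$$

where $\rho_a$ is $\rho$ with one factor $\nu_a$ removed.

*Step 4: cancellation within kinds.* The measure $\Gamma_b(\cdot\mid H_b)-\nu$ has mass zero, and its marginal densities have squared norms $O(\lambda^{|S|-1})$. By (A.8) and the bound on $\Gamma_b(H_b^c)$,

$$\Big\|\rho_a\Big(\Gamma_b-\prod_j\nu_{a_j}\Big)\Big\|_1=O(p^{-\delta}).$$

Also $\|\rho D_{bi}\|_1=O(u^{-1/2})$, by (A.8) with $c=1$. We may therefore replace $\prod_j\nu_{a_j}$ in (A.10) by $\Gamma_b$, at total cost $O(p^{1-\delta}u^{-1/2})=o(p^{1/2})$. The expression becomes

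$$\sum_a\Big(\rho_a\prod_b\Gamma_b\Big)\Big(\rho\sum_{(b,i)\text{ of kind }a}D_{bi}\Big).$$

The first factor in each term is a probability measure. Within a kind, the leading term of (A.9) is one fixed linear function of $\Delta_i$. The hypothesis on $\Delta$ thus gives $\|\sum d_{bi}\|_{L^2}=O(u+p\tau)=O(u)$. By (A.8), the second factor has norm $O(u^{1/2})=o(p^{1/2})$. The number of kinds is bounded, so the proof is complete. ∎

**Proof 8 (Proof of Theorem 3)** For a nonempty subset $B$ of segment $a$, write $\det R[B]$ as a product of successive prediction variances. The first is one, and the others are at least $\exp(-2\mathcal I_a)$. Along the whole segment they decrease to that value. Hence

$$C(B)\le\mathcal I_a(|B|-1),\qquad C(\text{segment }a)=\mathcal I_ap_a-o(p).\tag{A.11}$$

Call a segment *strong* if $\mathcal I_a>t$ and *weak* otherwise, and write $R=R_{\rm s}\oplus R_{\rm w}$ accordingly.

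For the upper bound, make each strong segment one cell with its own kind. Make all weak indices singletons of one further kind. This grouping is $t$-admissible by (A.11). Since $\operatorname{tr}(R_{\rm w}^2)/p\to v\bar\kappa$, the minimum in (A.3) is attained up to $o(p)$ by $A_0=R_{\rm s}^{-1}\oplus\bar\kappa^{-1}I$. The efficiency therefore tends to $1-v+v/\bar\kappa$.

For the lower bound, take any $t$-admissible $\mathcal G$, with partition $P$. It suffices to find $A\in\mathcal A(\mathcal G)$ with $\|A-A_0\|=o(p^{1/2})$.

For any partition $P'$, let $c_a$ be the number of its cells meeting segment $a$, and put

$$\sigma_a=\mathcal I_a(p_a-c_a)-\sum_{B\in P'}C(B\cap\text{segment }a)\ge0.$$

Then

$$\Psi_t(P')=\sum_a(\mathcal I_a-t)(p_a-c_a)-\sum_a\sigma_a-t\Big(\sum_ac_a-|P'|\Big).\tag{A.12}$$

By (A.11), the parts into which $P'$ cuts segment $a$ have $J=\mathcal I_ac_a+\sigma_a-o(p)$.

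First take $P'=P$. Merging all cells that meet segment $a$ and using (4) gives $\mathcal I_ac_a+\sigma_a\le tc_a+o(p)$. Thus $c_a$ and $\sigma_a$ are $o(p)$ on strong segments. Refine $P$ by separating the segments and isolating each weak index. By (A.12), this refinement has $\Psi_t=\Psi^*-o(p)$, where $\Psi^*=\sum_{\rm strong}(\mathcal I_a-t)p_a$.

Now let $P'$ maximize, among refinements of $P$, the criterion $\Psi_t$ computed from $\bar R=\mathcal ER$. This problem separates over cells, so $P'$ can be chosen to cut all cells of one kind alike. By (4) and (A.1), the criterion computed from $R$ satisfies $\Psi_t(P')\ge\Psi^*-o(p)$. Equation (A.12) then forces the following quantities to be $o(p)$:

- $c_a$ and $\sigma_a$ on strong segments;
- $p_a-c_a$ on weak segments;
- $\sum_ac_a-|P'|$.

Consequently the set of singleton cells of $P'$ differs from the set of weak indices in $o(p)$ places. Using (A.2) on the strong segments, we also obtain $\|\bar R_{P'}-R_{\rm s}\oplus I\|=o(p^{1/2})$.

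Let $D_1$ be the diagonal indicator matrix of the singleton cells of $P'$, and put

$$A=(\bar R_{P'})^{-1}-(1-\bar\kappa^{-1})D_1.$$

This matrix belongs to $\mathcal A(\mathcal G)$ and is within $o(p^{1/2})$ of $A_0$, as required. ∎
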